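# On the Worst-Case Convergence Rate of Kurtosis-Based ICA Algorithms With Symmetric Orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The kurtosis-based fixed point algorithm with symmetric orthogonalization (symmetric FastICA) ascends monotonically, and it converges cubically near a separating matrix. This article shows that its iterates obey no dimension-free polynomial rate from arbitrary initial points, even for noiseless mixtures, exact statistics and equal source kurtoses. For every $m\ge1$ and $p\ge Cm$ sources, where $C$ is a large absolute constant, we construct a real initial point from which the distance to the limit after $k$ iterations has exact order $k^{-1/(2\cdot3^m-2)}$. The same holds for gradient ascent with any prescribed step sizes bounded away from zero. The initial point is specially chosen, and the limit is a saddle point at which the gradient has full rank. Consequently, among runs whose orthogonalization steps stay well conditioned, the worst-case exponent lies between $2^{-O(p^2)}$ and $2^{-\Omega(p)}$. The $o(1/k)$ rate of the objective values in such runs cannot be improved to $O(k^{-1-\epsilon})$ for any $\epsilon>0$ independent of $p$.

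**Index Terms**—Blind source separation, convergence rate, fixed point algorithms, Householder reflection, independent component analysis (ICA), Łojasiewicz exponent, symmetric orthogonalization.

## I. INTRODUCTION

Kurtosis maximization is a standard approach to independent component analysis (ICA), and FastICA [2] is its best known implementation. It is used in two forms.

- *One-unit algorithms* update a single separator and normalize it. For equal kurtoses, the fixed point update cubes the magnitudes of the source coefficients and keeps their phases. The error is therefore $O(a^{3^k})$, for some $a<1$, from **every** initial point, including those that lead to saddle points.
- *Parallel algorithms* update all separators and replace the resulting matrix by its unitary polar factor. This step couples the separators, and no comparable formula for the iterates is available.

Erdogan [1] extended the monotonicity theorem of Regalia and Kofidis [3] from the first form to the second. He also characterized the stationary points and exhibited critical points that are Householder reflections. The monotonicity theorem of [1] places no restriction on the initial point, and it gives no rate. This article examines which rates could be added to it.

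Near a separating matrix the convergence is cubic [4]–[6]. In the real case with equal kurtoses, Boumal [7] and Jin [8] proved that there are no other local maxima. For arbitrary initial points, the available estimates come from the Łojasiewicz inequality. Li and Zhang [9] used it to prove convergence of polar decomposition algorithms, with a linear rate under a Morse–Bott condition. For alternating algorithms of this type, Hu and Ye [10], [11] proved linear convergence for generic tensors and sublinear convergence for all tensors. Their sublinear exponent is exponentially small in the number of variables, because it comes from a bound for arbitrary polynomials [12].

One might expect such exponents to be irrelevant to the ideal ICA model, whose objective is just the sum of the fourth powers of the entries of an orthogonal matrix. We show that exponentially small exponents do occur there. With $O(m)$ real sources, there is a run for which

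$$
\|\Psi^{(k)}-\Psi_*\|\asymp k^{-\beta},\qquad \beta=\frac1{2\cdot3^m-2}. \tag{1}
$$

We know of no earlier example of sublinear convergence for this model. The result concerns the worst case: these runs end at saddle points, and we make no claim about random initialization.

The construction uses a chain of equations $x_{s+1}\approx x_s^3$. Such chains are the classical source of exponentially large Łojasiewicz exponents when the polynomial may be chosen freely [13]. Here the polynomial is fixed, so the chain has to be encoded in the choice of a critical point. Encoding equations by geometric constraints is in the spirit of Mnëv's universality theorem [14], and deformations of unitary matrices with fixed entry magnitudes were studied in [15].

Section II introduces the setup. Section III constructs a reflection whose entry magnitudes can be preserved to order $3^m$, but no further, by a nontrivial complex deformation. Section IV derives slow convergence for a weighted algorithm. Section V transfers this to the real kurtosis algorithm and contains the main result, Theorem 3. Section VI concludes.

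## II. ICA SETUP

We use the model of [1] with equal kurtoses.

- There are $p$ independent unit-variance sources with a common kurtosis $\kappa\ne0$. After whitening, the overall map $\Psi$ from sources to outputs is unitary, or orthogonal in the real case. Up to the factor $|\kappa|$, the objective is
$$
\mathcal J(\Psi)=\sum_{u,v}|\Psi_{uv}|^4 .
$$

- We use the inner product $\langle X,Y\rangle=\Re\operatorname{Tr}(X^HY)$ and its norm $\|\cdot\|$. The gradient of $\mathcal J$ is $4\mathcal C(\Psi)$, where $\mathcal C(\Psi)=\Psi\odot\Psi\odot\bar\Psi$ and $\odot$ is the entrywise product.

- The symmetric orthogonalization of an invertible matrix is $\mathcal M(A)=(AA^H)^{-1/2}A$. We study
$$
\Psi^{(k+1)}=\mathcal M\big(\gamma_k\Psi^{(k)}+\mathcal C(\Psi^{(k)})\big), \tag{2}
$$
where $(\gamma_k)$ is a prescribed bounded sequence of nonnegative *shifts*. The choice $\gamma_k=0$ is the fixed point algorithm. For real sources it is symmetric FastICA with the cubic nonlinearity, up to an overall sign. The choice $\gamma_k=1/(2|\kappa|\mu^{(k)})$ is the gradient ascent of [1] with step sizes $\mu^{(k)}$.

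- A run is *regular* if the smallest singular values of the arguments of $\mathcal M$ are bounded away from zero. We will verify regularity for the runs that we construct.

- The notation $a_k\asymp b_k$ means that $a_k/b_k$ stays between two positive constants for $k\ge1$. These constants may depend on the dimension and on the run.

*Lemma 1:* The map $\mathcal M$ is real analytic, is invariant under positive scaling, and preserves Hermitian matrices. If $Q,Q'$ are unitary and $S$ is positive definite, then $\mathcal M(QAQ')=Q\mathcal M(A)Q'$ and $\mathcal M(S)=I$. For $c>0$, the derivative of $\mathcal M$ at $cQ$ is $X\mapsto(X-QX^HQ)/(2c)$.

*Proof:* The first assertions follow from the definition; see also [1, Lemmas 1 and 2]. Expanding the square root gives $\mathcal M(cI+X)=I+(X-X^H)/(2c)+O(\|X\|^2)$, from which the last one follows. ■

## III. A FAMILY OF DEGENERATE REFLECTIONS

Fix $m\ge1$ and put $N=3^m$. A quantity is called *absolutely bounded* if it has a bound independent of $m$.

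### A. Construction

We begin with a matrix that imposes one nonlinear equation. It is built from anticommuting matrices of Jordan–Wigner type. Let

$$
\sigma_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
\sigma_3=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad
\tau(a)=\begin{bmatrix}0&e^{ia}\\-e^{-ia}&0\end{bmatrix},
$$

and write

$$
[X_1,X_2,X_3]=X_1\otimes I\otimes I+\sigma_3\otimes X_2\otimes I+\sigma_3\otimes\sigma_3\otimes X_3 .
$$

For $\alpha\in\mathbb R^3$, put $A_1=[\sigma_1,\sigma_1,\sigma_1]$ and $A_2=[\tau(\alpha_1),\tau(\alpha_2),\tau(\alpha_3)]$. Terms in different positions anticommute. Moreover $\tau(a)^2=-I$ and $\sigma_1\tau(a)+\tau(a)\sigma_1=2i\sin(a)I$. Hence

$$
A_1^2=3I,\qquad A_2^2=-3I,\qquad A_1A_2+A_2A_1=2i\sum_h\sin(\alpha_h)I .
$$

The $16\times16$ matrix $A(\alpha)=\begin{bmatrix}A_2&A_1\\-A_1&A_2\end{bmatrix}$ is skew-Hermitian, and

$$
(I+A)(I+A)^H=(I+A)^H(I+A)=7I-2i\sum_h\sin(\alpha_h)\begin{bmatrix}0&I\\-I&0\end{bmatrix}. \tag{3}
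$$

The nonzero entries of $A(\alpha)$ define a graph $\Gamma_0$ on $\{0,1\}^3\times\{0,1\}$. Two vertices are adjacent when their first components differ in exactly one position. This graph is connected and has no triangles.

A *phase function* on a graph assigns real numbers $\theta_{jl}=-\theta_{lj}$ to the oriented edges. It is *trivial* if $\theta_{jl}=\psi_l-\psi_j$ for some $\psi$. We have

$$
A(\alpha)_{jl}=A(0)_{jl}\,e^{i\vartheta(\alpha)_{jl}},\qquad A(0)_{jl}\in\{0,\pm1\},
$$

where $\vartheta(\alpha)$ is a phase function that is linear in $\alpha$. Its sum along the cycle

$$
c_h:\quad(0,0)\to(e_h,0)\to(0,1)\to(e_h,1)\to(0,0) \tag{4}
$$

is $2\alpha_h$, for $h=1,2,3$.

Form a graph $\Gamma$ from copies $\Gamma_1,\dots,\Gamma_m$ of $\Gamma_0$ by joining the vertices $(0,0)$ of consecutive copies. For $x\in\mathbb R^m$, with the convention $x_{m+1}=0$, let $\theta(x)$ be the phase function that vanishes on the joining edges and equals

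$$
\vartheta(x_s,\ x_s,\ -2x_s-x_{s+1})\quad\text{on }\Gamma_s .
$$

The sum of sines in (3) then becomes $F_s(x)=2\sin x_s-\sin(2x_s+x_{s+1})$. Near the origin, $F_s$ is a nonvanishing analytic multiple of $f(x_s)-x_{s+1}$, where

$$
f(a)=\arcsin(2\sin a)-2a=a^3+O(a^5). \tag{5}
$$

The next lemma excludes all other phase functions. Call a phase function on a simplicial complex *closed* if its sum around each triangle of the complex is zero.

*Lemma 2:* There is a two-dimensional simplicial complex $\Delta$, with $d=O(m)$ vertices and absolutely bounded degrees, that has the following properties.

- $\Gamma$ is an induced subgraph of the graph of $\Delta$.
- $\theta(x)$ extends, linearly in $x$, to a closed phase function on $\Delta$.
- Every closed phase function on $\Delta$ is the sum of some $\theta(x)$ and a trivial one.

*Proof:* See Appendix I. ■

We now define a real matrix $V$ whose columns are indexed by the vertices of $\Delta$. Each row $v$ has a *root* $o(v)$ in its support. There are three kinds of rows.

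- For each vertex, edge and triangle of $\Delta$, take all vectors with entries $\pm1$ on that simplex and zeros elsewhere. They share one vertex of the simplex as their root.
- For each $s$, take the 16 rows of $I+A(0)$, placed on the columns of $\Gamma_s$. We call these *star rows*. The root of a star row is the position of its diagonal entry.
- Add copies of the coordinate vectors $e_j$ until every column has exactly $D$ nonzero entries. Since the degrees are absolutely bounded, $D$ can be taken to be a power of two independent of $m$.

The number of rows is $n\le Dd=O(m)$. By sign cancellation and (3), $V^TV=DI$. Therefore

$$
W=I-\frac2DVV^T \tag{6}
$$

is a real symmetric orthogonal matrix. It is the product of $d$ commuting Householder reflections of the kind considered in [1].

### B. Deformations That Preserve the Entry Magnitudes

Let $\mathcal G$ be the manifold of matrices $I-2\Pi$, where $\Pi$ is a complex orthogonal projection of rank $d$. Its tangent space at $W$ is

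$$
\mathcal T=\{X=X^H:\ XW=-WX\}.
$$

Conjugation by diagonal unitary matrices preserves $\mathcal G$ and all entry magnitudes. Let $\mathcal O\subset\mathcal T$ be the tangent space to the resulting orbit of $W$.

Let $\Omega$ be the support of $W$. We measure changes of magnitude by the matrix $r(U)$ with entries

$$
r(U)_{uv}=\begin{cases}(|U_{uv}|^2-W_{uv}^2)/(2W_{uv}),&(u,v)\in\Omega,\\ U_{uv},&(u,v)\notin\Omega.\end{cases}
$$

If $\mathcal Q$ is the operator that sets the entries outside $\Omega$ to zero, then the derivative of $r$ at $W$ is

$$
r'X=\mathcal Q\,\Re X+(I-\mathcal Q)X,\qquad X\in\mathcal T. \tag{7}
$$

*Theorem 1:* The reflection (6) has the following properties.

(a) There is an analytic curve $U(t)$ in $\mathcal G$ with $U(0)=W$, $U(-t)=\overline{U(t)}$, $U'(0)\notin\mathcal O$ and $r(U(t))=O(t^N)$.

(b) $\ker r'=\mathcal O\oplus\mathbb R\,U'(0)$.

(c) Every analytic curve $Y(t)$ in $\mathcal G$ with $Y(0)=W$ and $r(Y(t))=O(t^{N+1})$ satisfies $Y'(0)\in\mathcal O$.

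*Proof:* With the convention $\theta_{jj}=0$, define

$$
V(x)_{vj}=V_{vj}\,e^{i\theta(x)_{o(v)j}},\qquad W(x)=I-\frac2DV(x)V(x)^H .
$$

For each vertex $j$, select a row of $V$ equal to $e_j$, and denote its index by $j$ as well. For $Y$ near $W$ and an edge $jl$, put $\theta^Y_{jl}=\arg(Y_{vl}/Y_{vj})$, where $v$ is the row $e_j+e_l$. This defines a phase function depending analytically on $Y$.

*Part (a).* Take $x_1=t$ and $x_{s+1}=f(x_s)$ for $s<m$. Then $F_s(x)=0$ for $s<m$, and $F_m(x)=O(t^N)$. Sign cancellation and (3) give $V(x)^HV(x)=DI+O(t^N)$. Let $\Pi(t)$ be the projection onto the range of $V(x)$, and set $U(t)=I-2\Pi(t)$. Then

$$
U(t)=W(x)+O(t^N).
$$

Since $f$ is odd, $U(-t)=\overline{U(t)}$.

If adjacent vertices $j,l$ lie in the support of a row $v$, then $\theta=\theta(x)$ satisfies

$$
\theta_{o(v)l}-\theta_{o(v)j}=\theta_{jl}. \tag{8}
$$

For a row supported on a simplex, this follows from closedness. For a star row, one of $j,l$ is the root, because $\Gamma_s$ is induced and has no triangles.

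Suppose that at least one of two rows $u,v$ is not a star row. Their common support then consists of pairwise adjacent vertices. By (8), $\theta_{o(u)j}-\theta_{o(v)j}$ is constant on it. Thus the magnitude of the inner product of these rows of $V(x)$ does not depend on $x$. Inner products of star rows are constant up to $O(t^N)$ by (3), and all row norms are constant. Hence $r(U(t))=O(t^N)$.

Finally, consider the sum of $\theta^Y$ along the cycle $c_1$ of $\Gamma_1$. A small diagonal conjugation of $Y$ changes $\theta^Y$ by a trivial function, so it leaves this sum unchanged. At $Y=U(t)$, the sum is $2t+O(t^N)$. Therefore $U'(0)\notin\mathcal O$.

*Parts (b) and (c).* Let $Y(t)$ be an analytic curve in $\mathcal G$ with $Y(0)=W$ and $r(Y(t))=O(t^\ell)$, where $\ell\ge2$. Write $\equiv$ for equality modulo $t^\ell$. We claim that there are an analytic $x(t)$ and an analytic diagonal unitary $\Lambda(t)$, with $x(0)=0$ and $\Lambda(0)=I$, such that

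$$
Y\equiv\Lambda W(x)\Lambda^H,\qquad x_{s+1}\equiv f(x_s)\quad(1\le s\le m). \tag{9}
$$

The Hermitian matrix $G=\frac D2(I-Y)$ has rank $d$, and $G(0)=VV^T$. Modulo $t^\ell$, its diagonal is constant, its zero entries stay zero, and its other entries keep their magnitudes. Let $B$ consist of the columns of $G$ indexed by the vertices, and let $G_0$ be the corresponding principal submatrix. Then $G_0\equiv I$, so

$$
G=BG_0^{-1}B^H\equiv BB^H,\qquad B_{vj}\equiv V_{vj}e^{i\phi_{vj}},
$$

where the $\phi_{vj}$ are real analytic and vanish at $t=0$.

Let the support of a row $v$ contain an edge $jl$. Its two entries there are $\pm1$, so $v$ is orthogonal to one of the rows $u=e_j\pm e_l$. The relation $G_{vu}\equiv0$ gives

$$
\phi_{vl}-\phi_{vj}\equiv\phi_{ul}-\phi_{uj}.
$$

The rows $e_j+e_l$ and $e_j-e_l$ are also orthogonal to each other. It follows that $\phi_{vl}-\phi_{vj}\equiv\theta^Y_{jl}$ for every such $v$.

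The rows supported on triangles now show that $\theta^Y$ is closed modulo $t^\ell$. Applying Lemma 2 to its Taylor coefficients, we obtain $\theta^Y_{jl}\equiv\theta(x)_{jl}+\psi_l-\psi_j$, where $x(t)$ and $\psi(t)$ are polynomials vanishing at zero. Consequently

$$
B\equiv\Lambda V(x)\operatorname{diag}(e^{i\psi_j}),\qquad \Lambda_{vv}=e^{i(\phi_{v,o(v)}-\psi_{o(v)})}.
$$

This proves the first relation in (9). Distinct star rows of $V$ are orthogonal, so the corresponding entries of $G$ are $\equiv0$. By (3), $F_s(x)\equiv0$ for all $s$, which proves the second.

By (5) and (9), $x_s'(0)=0$ for $s\ge2$, and hence

$$
Y'(0)\in x_1'(0)\,U'(0)+\mathcal O. \tag{10}
$$

For $X\in\ker r'$, apply this to $Y(t)=\mathcal M(W+tX)$ with $\ell=2$. This gives one inclusion in (b), and the other follows from (a). If $\ell=N+1$, then (9) gives

$$
0=x_{m+1}\equiv f^{\circ m}(x_1)\equiv x_1'(0)^N\,t^N .
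$$

Thus $x_1'(0)=0$, and (10) proves (c). ■

## IV. CONVERGENCE OF A WEIGHTED ALGORITHM

Call a real symmetric matrix $w$ with positive entries *admissible* if $w_{uv}=W_{uv}^{-2}$ on $\Omega$. For such a matrix, define

$$
\mathcal J_w(U)=\sum_{u,v}w_{uv}|U_{uv}|^4,\qquad g(U)=w\odot\mathcal C(U),\qquad \Phi_\gamma(U)=\mathcal M(\gamma U+g(U)).
$$

Since $g(W)=W$, the matrix $W$ is stationary for every $\gamma\ge0$. Near $W$, the map $\Phi_\gamma$ preserves $\mathcal G$ and commutes with diagonal unitary conjugation.

### A. The Objective Near the Stationary Point

Let $\mathcal PX=(X-WXW)/2$. On Hermitian matrices, this is the orthogonal projection onto $\mathcal T$. By Lemma 1, the derivative of $\Phi_\gamma$ at $W$, acting on $\mathcal T$, is

$$
I+\eta(\mathcal L-I),\qquad \eta=\frac1{1+\gamma},\qquad \mathcal LX=\mathcal P\mathcal Q(3\Re X+i\Im X). \tag{11}
$$

The operator $\mathcal L$ is self-adjoint and positive semidefinite, and it commutes with complex conjugation.

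On $\Omega$ we have $w_{uv}|U_{uv}|^4=4r_{uv}^2+2|U_{uv}|^2-W_{uv}^2$. Summing and using $\|U\|^2=\|W\|^2=n$, we obtain

$$
\mathcal J_w(U)=n+q(r)+\sum_{(u,v)\notin\Omega}w_{uv}|r_{uv}|^4,\qquad q(r)=4\|\mathcal Qr\|^2-2\|(I-\mathcal Q)r\|^2. \tag{12}
$$

By (7) and (11),

$$
q(r'X)=2\langle X,(\mathcal L-I)X\rangle. \tag{13}
$$

*Lemma 3:* We have $\ker(\mathcal L-I)=\ker r'$, and all matrices in this space are purely imaginary.

*Proof:* Let $\mathcal LX=X$. We may treat real and imaginary $X$ separately.

If $X$ is real, then $(I-3\mathcal P\mathcal Q)X=0$. As an operator on real $n\times n$ matrices, $\mathcal P\mathcal Q$ has coefficients in $\mathbb Z[1/2]$, because $D$ is a power of two. Thus $\det(I-3\mathcal P\mathcal Q)$ is congruent to $1$ modulo $3$ in this ring. It is therefore nonzero, and $X=0$.

If $X$ is imaginary, then $X=\mathcal P\mathcal QX$. Both factors are orthogonal projections, so $\mathcal QX=X$ and $r'X=0$.

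Conversely, $r'X=0$ means that $X$ is imaginary and supported on $\Omega$. Then $\mathcal LX=X$. ■

Let $\mathcal Z$ be the orthogonal complement of this kernel in $\mathcal T$. The next lemma is a Lyapunov–Schmidt reduction. Although $q$ is indefinite, the term that remains turns out to be negative.

*Lemma 4:* Near $W$, the manifold $\mathcal G$ has an analytic chart

$$
(\phi,t,Z)\mapsto e^{i\phi}\chi(t,Z)e^{-i\phi},
$$

where $\phi$ ranges over a space of real diagonal matrices, $t\in\mathbb R$ and $Z\in\mathcal Z$. At the origin, the three groups of coordinate directions are mutually orthogonal, and $\partial_Z\chi$ is the identity. The function $J(t,Z)=\mathcal J_w(\chi(t,Z))$ satisfies, for some $c>0$,

$$
\partial_ZJ(t,0)=0,\qquad J(t,0)=n-ct^{2N}+O(t^{2N+1}). \tag{14}
$$

*Proof:* Replacing $U(t)$ by $e^{it\phi_0}U(t)e^{-it\phi_0}$ for a suitable real diagonal $\phi_0$, we may assume in Theorem 1 that $U'(0)\perp\mathcal O$.

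Consider $\mathcal J_w(\mathcal M(U(t)+Z))$ for $Z\in\mathcal Z$. By (12), its $Z$-derivative at $Z=0$ is $O(t^N)$. By (13), its $Z$-Hessian at the origin is nonsingular. The implicit function theorem gives an analytic curve $Z(t)=t^NZ_0+O(t^{N+1})$ on which the $Z$-derivative vanishes. Put

$$
\chi(t,Z)=\mathcal M(U(t)+Z(t)+Z).
$$

Let $\phi$ range over a space that $\phi\mapsto i(\phi W-W\phi)$ maps isomorphically onto $\mathcal O$. By Theorem 1(b), this yields the required chart and the first part of (14).

Since $r(U(-t))=\overline{r(U(t))}$ and $N$ is odd, the coefficient $R_1$ of $t^N$ in $r(U(t))$ is imaginary. We have

$$
r(\chi(t,0))=t^NR_0+O(t^{N+1}),\qquad R_0=R_1+r'Z_0 .
$$

Theorem 1(c) shows that $R_0\ne0$.

Divide $\partial_ZJ(t,0)=0$ by $t^N$ and let $t\to0$. Writing $q(\cdot,\cdot)$ for the bilinear form of $q$, we get $q(R_0,r'X)=0$ for all $X\in\mathcal Z$, and hence for all $X\in\mathcal T$. Real and imaginary matrices are $q$-orthogonal, and $r'$ preserves both kinds. Therefore $q(r'\Re Z_0,r'X)=0$ for all $X\in\mathcal T$. By (13) and Lemma 3, $\Re Z_0=0$.

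Thus $R_0$ is imaginary. The entries of $r$ on $\Omega$ are real, so $\mathcal QR_0=0$. Now (12) gives (14) with $c=2\|R_0\|^2$. ■

### B. Existence of a Slow Run

The operator (11) can have expanding directions, so the initial point must be chosen to avoid them. We use the Lyapunov–Perron method.

*Theorem 2:* Let $w$ be admissible, let $(\gamma_k)$ be bounded and nonnegative, and put $\beta=1/(2N-2)$. There is a regular run $U^{(k+1)}=\Phi_{\gamma_k}(U^{(k)})$ in $\mathcal G$ with

$$
\|U^{(k)}-W\|\asymp k^{-\beta},\quad \|U^{(k+1)}-U^{(k)}\|\asymp k^{-1-\beta},\quad \mathcal J_w(W)-\mathcal J_w(U^{(k)})\asymp k^{-1-2\beta}.
$$

*Proof:* Put $\nu=2N-1$, $Y=\chi(t,0)$ and $X_0=\partial_t\chi(0,0)$. All estimates below are uniform for $0\le\gamma\le\sup_k\gamma_k$.

Write $\gamma Y+g(Y)=Y(S+K)$, with $S$ Hermitian and $K$ skew-Hermitian. Then $S=(1+\gamma)I+O(t)$. Moreover $4YK=2(g(Y)-Yg(Y)Y)$ is the gradient of $\mathcal J_w$ on $\mathcal G$. By Lemma 4,

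$$
YK=-c't^\nu X_0+O(t^{\nu+1})
$$

for some $c'>0$. Since $\mathcal M(S)=I$, Lemma 1 gives

$$
\Phi_\gamma(Y)=Y\mathcal M(S+K)=Y-\eta c't^\nu X_0+O(t^{\nu+1}).
$$

Combine this with (11). For small $t>0$ and $\|Z\|\le t^\nu$, the map $\Phi_\gamma$ has the coordinate form

$$
\begin{aligned}
t^+&=t-\eta c't^\nu+O(t^{\nu+1}),\\
Z^+&=Z+\eta(\mathcal L-I)Z+O(t^{\nu+1}),\\
\phi^+&=\phi+O(t^{\nu+1}).
\end{aligned} \tag{15}
$$

The remainders do not depend on $\phi$, because $\Phi_\gamma$ commutes with diagonal conjugation. In terms of $\zeta=Z/t^\nu$, the second equation is

$$
\zeta^+=\big(I+\eta(\mathcal L-I)\big)\zeta+e(t,\zeta,\gamma), \tag{16}
$$

where $e$ is continuous and is $O(t)$ for $\|\zeta\|\le1$.

Fix a small $t_0>0$, and let $\mathcal S$ be the set of sequences $(\zeta_k)_{k\ge0}$ in the closed unit ball of $\mathcal Z$. It is convex and compact in the product topology. Given such a sequence, define $t_k$ recursively by the first equation of (15), with $Z_k=t_k^\nu\zeta_k$. Then $0<t_{k+1}<t_k$, so $e_k=e(t_k,\zeta_k,\gamma_k)$ is $O(t_0)$.

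Now regard (16) as a linear recursion with these fixed $e_k$. In an orthonormal eigenbasis of $\mathcal L$ on $\mathcal Z$, it splits into scalar recursions $y_{k+1}=a_ky_k+\varepsilon_k$. The eigenvalues are nonnegative and different from one, and $\eta$ stays in a compact subset of $(0,1]$. Hence there is a $\delta>0$ such that each recursion is of one of two types.

- If $0\le a_k\le1-\delta$ for all $k$, take the solution with $y_0=0$.
- If $a_k\ge1+\delta$ for all $k$, take $y_k=-\sum_{j\ge k}\varepsilon_j/(a_k\cdots a_j)$.

In both cases $|y_k|\le\sup_j|\varepsilon_j|/\delta$. For small $t_0$, this defines a map of $\mathcal S$ into itself. The map is continuous because the series converge uniformly. By the Schauder–Tychonoff theorem, it has a fixed point, which is an exact run of the $(t,Z)$ equations.

Along this run, $t_{k+1}^{1-\nu}-t_k^{1-\nu}$ stays between two positive constants. Therefore $t_k\asymp k^{-\beta}$. The increments of $\phi$ are $O(t_k(t_k-t_{k+1}))$, so we can choose its initial value to make $\phi_k=O(t_k^2)$. The run then stays in the chart. It is regular because the arguments of $\mathcal M$ are close to $(1+\gamma_k)W$.

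By (14), (15) and $\|Z_k\|\le t_k^\nu$, the three quantities in the theorem have exact orders $t_k$, $t_k^\nu$ and $t_k^{2N}$. Finally, $\nu\beta=1+\beta$ and $2N\beta=1+2\beta$. ■

## V. KURTOSIS OBJECTIVE FUNCTION

We now reproduce the weighted complex algorithm exactly inside the real algorithm (2). The dimension grows only by an absolutely bounded factor.

### A. Removing the Weights

We replace each entry by a unitary block whose nonzero entries have equal magnitudes. Block substitutions of a similar kind are used to construct complex Hadamard matrices [16].

*Lemma 5:* There are an admissible $w$, a number $\lambda>0$, an absolutely bounded integer $M$, and $M\times M$ unitary matrices $L_v,R_v$ such that every nonzero entry of $L_uR_v^H$ has squared magnitude $\lambda w_{uv}$, for all $u,v$.

*Proof:* Each row of $W$ has at most $7D$ nonzero entries. Their magnitudes belong to $\{1/D,2/D,\dots,1\}$. By greedy coloring, $(7D)^2$ colors suffice to give distinct colors to the indices in the support of each row. Define the *type* of $u$ to be its color together with the set of pairs $(\text{color of }v,\,W_{uv})$ for $(u,v)\in\Omega$. The number of types is absolutely bounded, and a nonzero entry $W_{uv}$ is determined by the ordered pair $\pi(u,v)$ of the types of $u$ and $v$.

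For each ordered pair $\pi$ of types, put $h_\pi=D!/|W_{uv}|$ if $\pi=\pi(u,v)$ for some $(u,v)\in\Omega$, and put $h_\pi=1$ otherwise. These are absolutely bounded positive integers, and $w_{uv}=(h_{\pi(u,v)}/D!)^2$ is admissible.

With $F$ the unitary Fourier matrix of order $h_\pi$, let

$$
B_0^\pi=F\otimes I\otimes I,\qquad B_1^\pi=I\otimes F\otimes I,\qquad B_2^\pi=I\otimes I\otimes F .
$$

For $a\ne b$, the nonzero entries of $B_a^\pi(B_b^\pi)^H$ have squared magnitude $h_\pi^{-2}$. Define $L_u$ and $R_v$ as tensor products over all $\pi$, as follows.

- The factor of $L_u$ is $B_0^\pi$ if the type of $u$ is the first member of $\pi$, and $B_1^\pi$ otherwise.
- The factor of $R_v$ is $B_0^\pi$ if the type of $v$ is the second member of $\pi$, and $B_2^\pi$ otherwise.

The two subscripts agree exactly when $\pi=\pi(u,v)$. Hence the nonzero entries of $L_uR_v^H$ have squared magnitude $h_{\pi(u,v)}^2\prod_\pi h_\pi^{-2}$, as required. The order is $M=\prod_\pi h_\pi^3$. ■

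Define

$$
\mathcal E(U)=\operatorname{diag}(L_v)\,(U\otimes I_M)\,\operatorname{diag}(R_v)^H .
$$

Its $(u,v)$ block is $U_{uv}L_uR_v^H$, so $\mathcal C(\mathcal E(U))=\lambda\mathcal E(g(U))$. By Lemma 1 and the identity $\mathcal J(\Psi)=\langle\mathcal C(\Psi),\Psi\rangle$,

$$
\mathcal M\big(\gamma\mathcal E(U)+\mathcal C(\mathcal E(U))\big)=\mathcal E(\Phi_{\gamma/\lambda}(U)),\qquad \mathcal J(\mathcal E(U))=\lambda M\mathcal J_w(U). \tag{17}
$$

The map $\mathcal E$ multiplies distances by $\sqrt M$ and takes regular runs to regular runs.

### B. From Complex to Real Sources

*Lemma 6:* There is a map $\mathcal R$ from $p\times p$ unitary matrices to $24p\times24p$ real symmetric orthogonal matrices that takes regular runs of (2) with shifts $12\gamma_k$ to regular runs with shifts $\gamma_k$. It multiplies distances by $4$, and

$$
\mathcal J(\mathcal R(\Psi))=\frac{8p}9+\frac43\mathcal J(\Psi). \tag{18}
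$$

*Proof:* Let $H=I_4-\frac12\mathbf1\mathbf1^T$, a Householder reflection with entries $\pm\frac12$, and put

$$
\mathcal B(Y)=\begin{bmatrix}0&Y\otimes H\\Y^H\otimes H&0\end{bmatrix}.
$$

Then $\mathcal M(\mathcal B(Y))=\mathcal B(\mathcal M(Y))$ and $\mathcal C(\mathcal B(Y))=\frac14\mathcal B(\mathcal C(Y))$.

Let $\omega=e^{2\pi i/3}$, and define $3\times3$ matrices by $(P_0)_{ab}=1/3$ and $(P_1)_{ab}=\omega^{a-b}/3$. Then $P_0,P_1,\bar P_1$ are mutually orthogonal rank-one projections with sum $I$. For $X=\mathcal B(\Psi)$, set

$$
\mathcal R(\Psi)=I_{8p}\otimes P_0+X\otimes P_1+\bar X\otimes\bar P_1 .
$$

This matrix is real, Hermitian and unitary, and the assertion about distances is immediate.

Since $X$ has zero diagonal, the first term has support disjoint from the other two. The identity

$$
(z\omega^a+\bar z\omega^{-a})^3=2\Re z^3+3|z|^2(z\omega^a+\bar z\omega^{-a})
$$

therefore gives

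$$
\gamma\mathcal R(\Psi)+\mathcal C(\mathcal R(\Psi))=S\otimes P_0+\mathcal B(Y)\otimes P_1+\overline{\mathcal B(Y)}\otimes\bar P_1, \tag{19}
$$

where

$$
S=\gamma I+\tfrac19\big(I+2\Re(X^{\odot3})\big),\qquad Y=\gamma\Psi+\tfrac1{12}\mathcal C(\Psi).
$$

The matrix $\Psi^{\odot3}$ is a submatrix of $\Psi\otimes\Psi\otimes\Psi$, so its spectral norm is at most one. Thus $X^{\odot3}=\frac14\mathcal B(\Psi^{\odot3})$ has spectral norm at most $1/4$, and $S\succeq I/18$.

The map $\mathcal M$ acts separately on the three summands of (19), and its value is $\mathcal R(\mathcal M(Y))$. The smallest singular value of (19) is at least $\min(1/18,\sigma_{\min}(Y))$, which proves regularity. Taking the inner product of (19) with $\mathcal R(\Psi)$ at $\gamma=0$ gives (18). ■

### C. The Worst-Case Rate

*Theorem 3:* There is an absolute constant $C$ with the following property. Let $m\ge1$, $p\ge Cm$ and $\beta=1/(2\cdot3^m-2)$. For every prescribed bounded sequence $\gamma_k\ge0$, there is a regular run of (2), consisting of real symmetric orthogonal $p\times p$ matrices, with a limit $\Psi_*$ such that

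$$
\begin{aligned}
\|\Psi^{(k)}-\Psi_*\|&\asymp k^{-\beta},\\
\|\Psi^{(k+1)}-\Psi^{(k)}\|&\asymp k^{-1-\beta},\\
\mathcal J(\Psi_*)-\mathcal J(\Psi^{(k)})&\asymp k^{-1-2\beta}.
\end{aligned} \tag{20}
$$

The initial point may depend on the shifts. The limit does not, and $\Psi_*^T\mathcal C(\Psi_*)$ is positive definite.

*Proof:* Take the weights of Lemma 5 and the run of Theorem 2 with shifts $12\gamma_k/\lambda$. Since $n=O(m)$ and $M$ is absolutely bounded, $24Mn\le Cm$ for an absolute constant $C$. Set

$$
\Psi^{(k)}=\mathcal R(\mathcal E(U^{(k)}))\oplus I_{p-24Mn},\qquad \Psi_*=\mathcal R(\mathcal E(W))\oplus I_{p-24Mn}.
$$

By (17) and Lemma 6, this is a regular run satisfying (20). The same identities, applied to the constant run $W$ with zero shifts, give $\mathcal M(\mathcal C(\Psi_*))=\Psi_*$ with an invertible argument. This proves the last assertion. ■

The limit has entries equal to $1/3$, so it is not a signed permutation. By [7] and [8, Theorem 1], signed permutations are the only local maxima on the orthogonal group. Since the run approaches $\Psi_*$ from below, $\Psi_*$ is a saddle point. We have not tried to optimize $C$, and the value produced by Lemma 5 is very large.

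For comparison, the method of [9]–[12] gives the following bound in the other direction.

*Theorem 4:* Put $b=1/(4\cdot9^{3p^2-1}-2)$. Every regular run of (2) with bounded nonnegative shifts, real or complex, converges to some $\Psi_*$, and

$$
\|\Psi^{(k)}-\Psi_*\|=O(k^{-b}),\qquad \mathcal J(\Psi_*)-\mathcal J(\Psi^{(k)})=O(k^{-1-2b}).
$$

*Proof:* See Appendix II. ■

The two theorems have the following consequences.

- Fix the shifts, and let $\beta_p$ be the supremum of the exponents $a$ such that every regular run in dimension $p$ has error $O(k^{-a})$. For $p\ge C$, in both the real and the complex case,
$$
9^{-3p^2}\le\beta_p\le3^{-\lfloor p/C\rfloor}.
$$

- The objective values of every regular run approach their limit at rate $o(1/k)$. For no fixed $\epsilon>0$ is this rate $O(k^{-1-\epsilon})$ in all dimensions.

- The run of Theorem 3 needs on the order of $\epsilon^{-(2\cdot3^m-2)}$ iterations to come within $\epsilon$ of its limit, as $\epsilon\to0$. If it is stopped when two consecutive iterates first differ by less than $\epsilon$, the remaining error has order $\epsilon^{1/(2\cdot3^m-1)}$.

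- Suppose that $\|\operatorname{grad}\mathcal J\|\ge c|\mathcal J-\mathcal J(\Psi_*)|^{a}$ near $\Psi_*$, where $c>0$ and $\operatorname{grad}$ is the gradient on the orthogonal group. Then (20) and (21) below force $a\ge1-1/(2\cdot3^m)$. In particular, the Morse–Bott condition, which gives $a=1/2$ [9], fails for the ideal ICA objective.

### D. An Example With Six Sources

For gradient ascent, a mild form of this behavior already occurs at the six-source Householder point $I-\frac13\mathbf1\mathbf1^T$ of [1]. Let $E=\frac12\mathbf1\mathbf1^T$ be of order two, and put

$$
\Psi(\theta)=I_3\otimes(I_2-E)+T\otimes E,\qquad T=-P_0+e^{i\theta}P_1+e^{-i\theta}\bar P_1 .
$$

Then $\Psi(0)$ is that Householder point. With $a=(2\cos\theta-1)/3$, cubing the entries gives

$$
\mathcal C(\Psi(\theta))=\tfrac14(1+3a^2)\,I_3\otimes(I_2-E)+\tfrac14(T^{\odot3}+3aI_3)\otimes E .
$$

The eigenvalues of $T^{\odot3}$ on $P_0$ and $P_1$ are $(2\cos3\theta-7)/9$ and $(2e^{i\theta}-e^{-2i\theta})/3$. For a constant shift $\gamma>1/9$ and small $\theta$, the eigenvalue of $\gamma\Psi+\mathcal C(\Psi)$ on $P_0\otimes E$ is therefore negative. Thus (2) maps $\Psi(\theta)$ to $\Psi(\theta^+)$, where

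$$
\theta^+=\theta+\arg\big(12\gamma+4+(1-e^{-i\theta})^3\big)=\theta-\frac{\theta^3}{12\gamma+4}+O(\theta^5).
$$

Every small $\theta\ne0$ gives convergence to $\Psi(0)$ at the exact rate $k^{-1/2}$.

## VI. CONCLUSION

We studied which rates can accompany the monotonic convergence of kurtosis-based ICA algorithms with symmetric orthogonalization. For the ideal model with equal kurtoses and prescribed bounded shifts, we showed that:

- some regular runs converge to saddle points with an exponent that is exponentially small in the number of sources, whereas the one-unit fixed point algorithm converges cubically from every initial point;
- the exponent one in the $o(1/k)$ bound for the objective values of regular runs is the best that holds in all dimensions;
- the complex algorithm with $p$ sources is reproduced exactly by the real algorithm with $24p$ sources, after rescaling the shifts.

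The order of $\log(1/\beta_p)$ between $p$ and $p^2$ remains open.

## APPENDIX I
## PROOF OF LEMMA 2

The sums of a function $\vartheta(\alpha)$ and a trivial function form a rational subspace of the phase functions on $\Gamma_0$. This subspace is the common kernel of finitely many nonzero integer functionals. These functionals vanish on trivial functions, so they are integer cycles. Fix such a list of cycles, and place a copy of it in each $\Gamma_s$.

Let $c_h^s$ be the cycle (4) in $\Gamma_s$. Add to the list the cycles

$$
c_1^s-c_2^s,\qquad c_1^s+c_2^s+c_3^s+c_1^{s+1}\qquad(1\le s\le m),
$$

omitting the last term when $s=m$. A phase function on $\Gamma$ vanishes on the whole list exactly when it is the sum of some $\theta(x)$ and a trivial function. Here the values on the joining edges are absorbed by adding a constant to $\psi$ on each copy.

Every integer cycle in a connected graph is represented by a closed walk, with backtracking allowed. Each listed cycle lies in at most two consecutive copies, and the same patterns repeat for all $s<m$. We can therefore use walks of absolutely bounded length, in such a way that each vertex is visited an absolutely bounded number of times.

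For each such walk $j_1,\dots,j_\ell$, where necessarily $\ell\ge3$, introduce distinct new vertices $j_1',\dots,j_\ell'$ and $j_*$. Add the triangles

$$
\{j_a,j_{a+1},j_a'\},\qquad\{j_{a+1},j_a',j_{a+1}'\},\qquad\{j_a',j_{a+1}',j_*\},
$$

with indices modulo $\ell$, together with their faces. This attaches a triangulated disc along the walk, and it creates no new edge between old vertices. The resulting complex $\Delta$ has $O(m)$ vertices and absolutely bounded degrees, and it contains $\Gamma$ as an induced subgraph.

On a disc, every closed phase function is trivial. Hence a phase function on $\Gamma$ extends to a closed one across an attached disc exactly when its sum along the walk is zero. Two extensions differ by a trivial function whose $\psi$ is supported on the new vertices. Choosing extensions on a basis of $\mathbb R^m$ makes the extension of $\theta(x)$ linear in $x$, and completes the proof. ■

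## APPENDIX II
## PROOF OF THEOREM 4

Write $\gamma_k\Psi^{(k)}+\mathcal C(\Psi^{(k)})=\Psi^{(k+1)}S_k$ and $E_k=\Psi^{(k+1)}-\Psi^{(k)}$. By regularity and boundedness of the shifts, the eigenvalues of the positive definite matrices $S_k$ lie in a fixed interval $[s_0,s_1]$ with $s_0>0$. Convexity of $\mathcal J(\Psi)+2\gamma_k\|\Psi\|^2$ gives

$$
\mathcal J(\Psi^{(k+1)})-\mathcal J(\Psi^{(k)})\ge4\langle\Psi^{(k+1)}S_k,E_k\rangle=2\operatorname{Tr}(E_kS_kE_k^H)\ge2s_0\|E_k\|^2 .
$$

The matrices $\Psi^{(k)}$ and $\Psi^{(k)}S_k$ are normal to the unitary group at $\Psi^{(k)}$. Hence the gradient on the group is the tangential part of $4E_kS_k$, and

$$
\|\operatorname{grad}\mathcal J(\Psi^{(k)})\|\le4s_1\|E_k\|. \tag{21}
$$

It follows that the objective values increase to a limit $\mathcal J_\infty$, and that all accumulation points are critical points with this value.

We use the following theorem of D'Acunto and Kurdyka [12, Theorem 4.2]. If a real polynomial $P$ of degree $e\ge2$ in $\ell$ variables satisfies $P(0)=0$ and $\nabla P(0)=0$, then near the origin

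$$
\|\nabla P\|\ge c|P|^{1-1/\rho},\qquad\rho=e(3e-3)^{\ell-1},
$$

for some $c>0$. As in [10], [11], we apply it to the Lagrangian

$$
\mathcal J(\Psi)-\mathcal J_\infty-2\operatorname{Tr}\big(S(\Psi^H\Psi-I)\big),\qquad S=S^H,
$$

which has degree four in $3p^2$ real variables. When $\Psi$ is unitary and $S$ is the Hermitian part of $\Psi^H\mathcal C(\Psi)$, its gradient is $(\operatorname{grad}\mathcal J(\Psi),0)$.

Put $\rho=4\cdot9^{3p^2-1}$ and $\delta_k=\mathcal J_\infty-\mathcal J(\Psi^{(k)})$. If some $\delta_k$ is zero, the run is eventually constant. Otherwise, compactness of the set of accumulation points gives a $c>0$ such that, for all large $k$,

$$
\delta_k-\delta_{k+1}\ge c\|E_k\|^2,\qquad\|E_k\|\ge c\,\delta_k^{1-1/\rho}.
$$

Thus $\delta_k-\delta_{k+1}\ge c^3\delta_k^{2-2/\rho}$, which implies $\delta_k=O(k^{-\rho/(\rho-2)})=O(k^{-1-2b})$. By concavity of $\delta\mapsto\delta^{1/\rho}$, the same inequalities give

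$$
\|E_k\|\le\rho c^{-2}\big(\delta_k^{1/\rho}-\delta_{k+1}^{1/\rho}\big).
$$

Summation proves convergence, with error $O(\delta_k^{1/\rho})=O(k^{-b})$. ■

## REFERENCES

[1] A. T. Erdogan, "On the convergence of ICA algorithms with symmetric orthogonalization," *IEEE Trans. Signal Process.*, vol. 57, no. 6, pp. 2209–2221, 2009.

[2] A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Comput.*, vol. 9, no. 7, pp. 1483–1492, 1997.

[3] P. A. Regalia and E. Kofidis, "Monotonic convergence of fixed-point algorithms for ICA," *IEEE Trans. Neural Netw.*, vol. 14, no. 4, pp. 943–949, 2003.

[4] E. Oja and Z. Yuan, "The FastICA algorithm revisited: Convergence analysis," *IEEE Trans. Neural Netw.*, vol. 17, no. 6, pp. 1370–1381, 2006.

[5] Y. Zhai, Z. Yang, Z. Liao, J. Wright, and Y. Ma, "Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group," *J. Mach. Learn. Res.*, vol. 21, no. 165, pp. 1–68, 2020.

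[6] S. Taner and C. Studer, "Learning sparsifying transforms for mmWave communication via $\ell^4$-norm maximization," arXiv:2601.04980, 2026.

[7] N. Boumal, "Maximizing the 4-norm over orthogonal matrices has a benign landscape," *Race to the Bottom* (blog), Dec. 2024, modified Jul. 2026.

[8] D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," arXiv:2607.12431, 2026.

[9] J. Li and S. Zhang, "Polar decomposition based algorithms on the product of Stiefel manifolds with applications in tensor approximation," arXiv:1912.10390, 2019.

[10] S. Hu and K. Ye, "Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations," arXiv:1912.04085, 2019.

[11] K. Ye and S. Hu, "When geometry meets optimization theory: Partially orthogonal tensors," arXiv:2201.04824, 2022.

[12] D. D'Acunto and K. Kurdyka, "Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials," *Ann. Polon. Math.*, vol. 87, pp. 51–61, 2005.

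[13] J. Kollár, "An effective Łojasiewicz inequality for real polynomials," *Period. Math. Hungar.*, vol. 38, pp. 213–221, 1999.

[14] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," in *Topology and Geometry: Rohlin Seminar*, Lecture Notes Math., vol. 1346. Berlin, Germany: Springer, 1988.

[15] G. Auberson, A. Martin, and G. Mennessier, "On the reconstruction of a unitary matrix from its moduli," *Commun. Math. Phys.*, vol. 140, pp. 523–542, 1991.

[16] P. Diţă, "Some results on the parametrization of complex Hadamard matrices," *J. Phys. A*, vol. 37, pp. 5355–5374, 2004.
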